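# Optimal Rates for Robust Domain Adaptation under λ-shift

Claude

*Autonomous unpublished manuscript*

## Abstract

We sharpen the λ-shift generalization bound of Mansour and Schain. The new bound is computed from the samples, and its dependence on the partition is governed by a modulus of the loss. For binary classification with $K$ regions and $n$ target examples, the term $\sqrt{K/n}$ becomes $\min\{\sqrt{K/n},K/(\lambda n)\}$, with no assumption on the label noise. A similar gain holds for the source sample, and for multi-label classification and ranking. Lower bounds against all procedures show that these rates are optimal, and that the faster rate occurs exactly when no two distinct loss profiles share a worst label.

## Introduction

A predictor is often used on a population that differs from the one on which it was trained. In domain adaptation the learner has $m$ labeled examples from a source distribution and $n$ unlabeled examples from a target distribution, and needs a guarantee on the target loss. Such a guarantee requires some relation between the two domains. One line of work expresses this relation through the hypothesis class (Ben-David et al. 2010; Mansour, Mohri, and Rostamizadeh 2009).

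Mansour and Schain (2014) start instead from algorithmic robustness (Xu and Mannor 2010). The inputs are divided into $K_x$ regions and the labels into $K_y$ classes, so that the loss is nearly constant on each of the $K=K_xK_y$ cells. Their λ-shift assumption allows a λ fraction of the label distribution to change in each region. They bound the target loss by an empirical worst-case loss plus a remainder of order $\sqrt{K/n}$.

Later work offers ways to reduce this remainder. Kawaguchi et al. (2022) replace $K$ by the number of occupied cells times $\ln K$. Cohen, Kontorovich, and Wolfer (2020) give an empirical multinomial bound without the logarithm. Than, Phan, and Vu (2024) refine the robustness term, and Zou et al. (2024) give an out-of-distribution bound that retains $\sqrt{K/n}$. When all cells are equally likely, each of these results leaves a remainder of order at least $\sqrt{K/n}$, which is the true $L_1$ error of the empirical distribution.

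We show that the λ-shift bound need not pay this error. Our contributions are the following.

- **A sharper bound for every bounded loss** (Theorem 1). It keeps the empirical term of Mansour and Schain and reduces their remainder. It also supplies a term for the source sample, which their statement omits and which is necessary.
- **Matching lower bounds** (Theorem 2). They apply to every procedure that bounds the target loss simultaneously over hypotheses. For λ bounded away from 1, they match up to a factor proportional to a label dimension $d$. This factor is an absolute constant for the zero-one, Hamming, ramp and squared losses.
- **Fast rates for classification** (Theorem 3). Suppose each region has at most $B$ times as much target mass as source mass, and let $N=\min\{n,m/B\}$. For binary classification the optimal remainder has order
$$\min\Big\{\sqrt{\frac{K_x}{N}},\ \frac{K_x}{\lambda N}\Big\}+\sqrt{\frac{\ln(1/\delta)}{N}} .$$

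The reason for the gain is that the target distribution is fixed before the samples are drawn. The empirical term charges each prediction for its own worst shift. If two predictions have different worst labels, no single shift is worst for both, so at least one of them is overcharged. This surplus pays for choosing between them after seeing the data.

To use the surplus we apply symmetrization with an offset (Liang, Rakhlin, and Sridharan 2015). Rates of the same shape are known under a noise condition (Massart and Nédélec 2006) and with abstention (Bousquet and Zhivotovskiy 2021). In distributionally robust optimization, part of the radius can be spent on sampling error (Azizian, Iutzeler, and Malick 2023). Here the target may use the entire radius λ. Our description of rates by a two-point modulus is in the spirit of Donoho and Liu (1991), and the lower bound adapts Assouad's hypercube method (see Tsybakov 2009).

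## Model and Preliminaries

Let $Q$ and $P$ be the source and target distributions on $X\times Y$, and let the loss $l(h,z)$ take values in $[0,M]$. The sample $S$ consists of $m$ labeled draws from $Q$, and $T$ consists of $n$ unlabeled draws from $P$. All draws are independent.

Fix partitions $X=\bigcup_{i\le K_x}X_i$ and $Y=\bigcup_{v\le K_y}Y_v$ with $K_y\ge2$. We call $X_i$ a region and $v$ a label. Region $X_i$ has source mass $q_i$ and target mass $p_i$. Its conditional label distributions are $\sigma_i$ in the source and $\rho_i$ in the target. It contains $m_i$ points of $S$, with empirical label distribution $\hat\sigma_i$, and $n_i$ points of $T$. Put
$$T_i=\frac{n_i}{n},\qquad I=\{i:m_i\ge1\},\qquad J=\{i\in I:n_i\ge1\},\qquad V=\sum_{i\in J}\frac{T_i^2}{m_i}.$$
For a vector $a$, we write $\|a\|$ for the supremum norm and $\operatorname{osc}(a)=\max a-\min a$.

We use the inequality of McDiarmid (1989). If $F$ is a function of independent variables and changing the $j$-th changes $F$ by at most $c_j$, then $F\le \mathbb EF+\sqrt{\frac L2\sum_jc_j^2}$ with probability at least $1-e^{-L}$.

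### Algorithmic Robustness

An algorithm is $(K,\epsilon)$-robust (Xu and Mannor 2010) if its output $h$ satisfies $|l(h,s)-l(h,z)|\le\epsilon$ whenever $s\in S$ and $z$ lie in the same cell $X_i\times Y_v$. We need only a one-sided consequence of this property.

**Definition 1.** Fix, before sampling, a compact set $\mathcal A\subseteq[0,M]^{K_y}$ with at least two elements, called *profiles*. A *table* is an element $\ell=(\ell_i)$ of $\mathcal A^{K_x}$. For $\epsilon\ge0$, it *$\epsilon$-covers* $h$ if $l(h,z)\le\ell_i^v+\epsilon$ for all $i\in I$, all $v$, and all $z\in X_i\times Y_v$.

With $\mathcal A=[0,M]^{K_y}$, the output of every $(K,\epsilon)$-robust algorithm is $\epsilon$-covered. Indeed, following Mansour and Schain, let $\ell_i^v$ be the largest training loss in the cell, or $M$ if the cell is empty. For a specific loss we can use a smaller set $\mathcal A$, with one profile for each possible prediction.

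### λ-shift

**Definition 2** (Mansour and Schain 2014). $P$ is a *λ-shift* of $Q$ if $(1-\lambda)\sigma_i^v\le\rho_i^v\le(1-\lambda)\sigma_i^v+\lambda$ for all $i$ and $v$.

On regions where $p_i=0$ or $q_i=0$ we take $\rho_i=\sigma_i$. Write $\bar\lambda=1-\lambda$. The definition is equivalent to
$$\rho_i=\bar\lambda\sigma_i+\lambda\nu_i$$
for some label distributions $\nu_i$. The largest mean of a profile $a$ under a λ-shift of $\sigma$ is therefore $E_{\lambda,\sigma}(a)=\bar\lambda\langle\sigma,a\rangle+\lambda\max a$. Define
$$R(\ell)=\sum_ip_iE_{\lambda,\sigma_i}(\ell_i),\qquad \hat R(\ell)=\sum_{i\in I}T_iE_{\lambda,\hat\sigma_i}(\ell_i)+M\sum_{i\notin I}T_i .$$
For the table of largest training losses, the main theorem of Mansour and Schain (Theorem 2 of the conference version) bounds the target loss by
$$\mathcal L_P(h)\le\epsilon+\hat R(\ell)+M\sqrt{\frac{2K\ln2+2\ln(1/\delta)}{n}}.\tag{1}$$

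Their proof assumes that the source sample is large enough, and some such condition is needed. Take one region, $P=Q$ with uniformly random binary labels, zero-one loss, $\lambda=0$ and $m=1$. Predicting the observed label is $(2,0)$-robust and has $\hat R=0$, yet $\mathcal L_P=1/2$ for every $n$.

### Separation of Profiles

**Definition 3.** The *separation* of two profiles is
$$\operatorname{sep}(a,b)=\max a+\max b-\max(a+b).$$

We have $0\le\operatorname{sep}(a,b)\le\|a-b\|$. The separation vanishes exactly when $a$ and $b$ share a *worst label*, that is, a coordinate at which both are maximal. With suprema over $a,b\in\mathcal A$, define
$$\omega(t)=\sup_{a,b}\Big\{t\|a-b\|-\frac\lambda4\operatorname{sep}(a,b)\Big\},$$
$$\Gamma(u)=\inf_{\kappa>0}\Big\{\kappa u+\frac14\sup_{a,b}\Big(\frac{\|a-b\|^2}{\kappa}-\lambda\operatorname{sep}(a,b)\Big)\Big\},$$
$$\gamma(u)=\sup_{a\ne b}\ \min\Big\{\sqrt u\,\|a-b\|,\ \frac{u\|a-b\|^2}{\lambda\operatorname{sep}(a,b)}\Big\}.$$
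A fraction with zero denominator is read as $+\infty$. Our bound uses the modulus $\Gamma$, and $\gamma$ gives its order of magnitude.

**Lemma 1.**

(a) $\Gamma$ is nonnegative, nondecreasing and concave, and $\Gamma(u)\le M\sqrt u$.

(b) $\mathbb E\,\omega(W)\le\Gamma(\mathbb EW^2)$ for every bounded random variable $W\ge0$.

(c) If $\operatorname{sep}(a,b)\ge c\|a-b\|^2$ on $\mathcal A$ and $c\lambda>0$, then $\Gamma(u)\le u/(c\lambda)$.

(d) $\frac12\gamma(u)\le\Gamma(u)\le\frac54\gamma(u)$ for $u>0$.

*Proof.* The supremum inside $\Gamma$ is nonnegative, as $a=b$ shows. Thus $\Gamma$ is an infimum of nonnegative increasing affine functions. The choice $\kappa=M/(2\sqrt u)$, or $\kappa\to\infty$ when $u=0$, completes (a). Part (b) follows from $W\|a-b\|\le\kappa W^2+\|a-b\|^2/(4\kappa)$. For (c), take $\kappa=1/(c\lambda)$.

For (d), write $\Delta=\|a-b\|$ and $\beta=\lambda\operatorname{sep}(a,b)$. With $\kappa=\gamma(u)/u$, each pair satisfies $\Delta^2/\kappa\le\gamma(u)$ or $\Delta^2/\kappa\le\beta$. This gives the upper bound. For the lower bound, fix any $\kappa$ and any pair $a\neq b$. If $\Delta^2/\kappa\le2\beta$, then $\kappa u\ge u\Delta^2/(2\beta)$. Otherwise the expression being minimized is at least $\kappa u+\Delta^2/(8\kappa)\ge\Delta\sqrt{u/2}$. □

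The labels enter the source term through one more quantity. Let $\|\xi\|_*=\sup_{a\ne b}\langle\xi,a-b\rangle/\|a-b\|$, which is a seminorm.

**Definition 4.** A number $d\ge1$ is a *label dimension* of $\mathcal A$ if $\mathbb E\|\hat\sigma-\sigma\|_*^2\le d/j$ whenever $\hat\sigma$ is the empirical distribution of $j$ draws from a label distribution $\sigma$.

**Lemma 2.** If the all-ones vector and the differences of profiles span a space of dimension at most $k+1$, with $k\geq1$, then $k$ is a label dimension. In particular, $K_y-1$ always is.

*Proof.* Restrict this space to the support of $\sigma$, and take an $L_2(\sigma)$-orthonormal basis $\mathbf 1,g_1,\dots,g_{k'}$ with $k'\le k$. For $\xi=\hat\sigma-\sigma$ we have $\langle\xi,\mathbf 1\rangle=0$. The $L_2(\sigma)$ norm is at most the supremum norm, so Cauchy–Schwarz gives $\|\xi\|_*^2\le\sum_r\langle\xi,g_r\rangle^2$. Each summand has mean $1/j$. □

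## Adaptation Bounds using Robustness

**Theorem 1.** Let $P$ be a λ-shift of $Q$, let $d$ be a label dimension of $\mathcal A$, and let $L=\ln(2/\delta)$ for $\delta\in(0,1)$. With probability at least $1-\delta$, for every $h$, every $\epsilon\ge 0$ and every table $\ell$ that $\epsilon$-covers $h$,
$$\mathcal L_P(h)\le\epsilon+\hat R(\ell)+\mathcal E_T+\mathcal E_S,\tag{2}$$
where
$$\mathcal E_T=\sum_{i\in J}T_i\,\Gamma\Big(\frac1{n_i}\Big)+M\sqrt{\frac{2L}{n}},\qquad \mathcal E_S=\sum_{i\in J}T_i\,\Gamma\Big(\frac{\bar\lambda^2d}{m_i}\Big)+\bar\lambda M\sqrt{\frac{VL}{2}} .$$
The same statement holds with $\mathcal E_T$ replaced by $\mathcal E_T'=\Gamma(K_x/n)+M\sqrt{L/(2n)}$.

*Proof.* For $i\in I$, define the true loss and the surplus of a profile by
$$\alpha_i(a)=\langle\rho_i,a\rangle,\qquad s_i(a)=E_{\lambda,\sigma_i}(a)-\alpha_i(a)=\lambda\big(\max a-\langle\nu_i,a\rangle\big).$$
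Since $\langle\nu_i,a+b\rangle\le\max(a+b)$,
$$s_i(a)+s_i(b)\ge\lambda\operatorname{sep}(a,b).\tag{3}$$
For $i\notin I$, set $\alpha_i\equiv M$ and $s_i\equiv0$. If $\ell$ $\epsilon$-covers $h$, then $\mathcal L_P(h)\le\epsilon+\sum_ip_i\alpha_i(\ell_i)$. We assign half of the surplus to each sample. Adding and subtracting $\sum_iT_i(\alpha_i+s_i/2)(\ell_i)$ gives
$$\mathcal L_P(h)-\epsilon-\hat R(\ell)\le\Phi+\Psi,\tag{4}$$
where
$$\Phi=\sum_i\sup_a\Big\{p_i\alpha_i(a)-T_i\Big(\alpha_i(a)+\frac{s_i(a)}2\Big)\Big\},$$
$$\Psi=\sum_{i\in J}T_iF_i(\sigma_i-\hat\sigma_i),\qquad F_i(\xi)=\sup_a\Big\{\bar\lambda\langle\xi,a\rangle-\frac{s_i(a)}2\Big\}.$$

*The target sample.* Condition on $S$. The terms of $\Phi$ with $i\notin I$ have mean zero. For $i\in I$, let
$$f_i=\alpha_i+\tfrac14s_i=\tfrac34\alpha_i+\tfrac14E_{\lambda,\sigma_i}.$$
This function is 1-Lipschitz in the supremum norm. The $i$-th term of $\Phi$ equals
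$$\sup_a\big\{(p_i-T_i)f_i(a)-(p_i+T_i)s_i(a)/4\big\}.$$

By Jensen's inequality, its mean does not decrease if we replace $p_i$ by the frequency $T_i'$ in an independent copy $T'$ of $T$. Now exchange the $j$-th points of $T$ and $T'$ according to independent fair signs. This preserves the joint law and the sum $T_i+T_i'$. Taking separate suprema for the two samples bounds the mean by
$$2\,\mathbb E\Big[T_i\sup_a\{W_if_i(a)-s_i(a)/4\}\Big],$$
where, given $T$, $W_i$ is the average of $n_i$ fair signs. The term is zero if $n_i=0$. By the symmetry of $W_i$ and (3), given $T$,
$$2\,\mathbb E\sup_a\Big\{W_if_i(a)-\frac{s_i(a)}4\Big\}=\mathbb E\sup_{a,b}\Big\{W_i\big(f_i(a)-f_i(b)\big)-\frac{s_i(a)+s_i(b)}4\Big\}\le\mathbb E\,\omega(|W_i|).$$
Lemma 1(b), followed by concavity, yields
$$\mathbb E\Phi\le\mathbb E\sum_{i\in J}T_i\,\omega(|W_i|)\le\mathbb E\sum_{i\in J}T_i\,\Gamma(1/n_i)\le\Gamma(K_x/n).\tag{5}$$

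We may write $\Phi$ as a single supremum over tables, and $\alpha_i+s_i/2$ takes values in $[0,M]$. Changing one target point therefore changes $\Phi$ by at most $M/n$. McDiarmid's inequality gives $\Phi\le\mathcal E_T'$ with probability at least $1-\delta/2$.

For $\mathcal E_T$, let $\phi(0)=0$ and $\phi(j)=j\Gamma(1/j)$. By the definition of $\Gamma$, the sequence $\phi$ is nondecreasing. Its increments are at most $M$, because $\phi(1)\le M$ and $\phi(j+1)\le(j+1)\Gamma(1/j)\le\phi(j)+M$. Hence
$$\Phi-\frac1n\sum_{i\in I}\phi(n_i)$$
has differences bounded by $2M/n$. Its mean is at most zero by (5). Thus $\Phi\le\mathcal E_T$ with probability at least $1-\delta/2$.

*The source sample.* Condition on $T$ and on the regions of the source points. The source labels are then independent, with law $\sigma_i$ in $X_i$. Let $\zeta=\hat\sigma_i'-\hat\sigma_i$, where $\hat\sigma_i'$ is an independent copy of $\hat\sigma_i$. The function $F_i$ is convex and $\zeta$ is symmetric, so by (3),
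$$\mathbb EF_i(\sigma_i-\hat\sigma_i)\le\mathbb E\,\frac{F_i(\zeta)+F_i(-\zeta)}2\le\mathbb E\sup_{a,b}\Big\{\frac{\bar\lambda}2\langle\zeta,a-b\rangle-\frac\lambda4\operatorname{sep}(a,b)\Big\}.\tag{6}$$
The right side is at most $\mathbb E\,\omega(\bar\lambda\|\zeta\|_*/2)$. Since $\mathbb E\|\zeta\|_*^2\le4d/m_i$, Lemma 1(b) bounds it by $\Gamma(\bar\lambda^2d/m_i)$.

Changing one label in $X_i$ changes $\Psi$ by at most $\bar\lambda MT_i/m_i$. The squares of these bounds sum to $\bar\lambda^2M^2V$. Hence $\Psi\le\mathcal E_S$ with probability at least $1-\delta/2$. A union bound and (4) finish the proof. □

The target term improves on (1) for every loss. By Lemma 1(a), Cauchy–Schwarz and $K\ge K_x+1$,
$$\frac{n\,\mathcal E_T'^{\,2}}{M^2}\le\Big(\frac1{2\ln2}+\frac14\Big)(2K_x\ln2+2L)<2K\ln2+2\ln\frac1\delta .$$
Also, the sum in $\mathcal E_T$ is at most $\Gamma(|J|/n)$, so only occupied regions count. It never exceeds $M\sum_i\sqrt{T_i/n}$, the quantity of Cohen, Kontorovich, and Wolfer (2020). In the pessimistic case $\lambda=1$, the source term vanishes.

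## Optimality of the Bound

Fix $B\ge2$. An *instance* is a pair $(P,Q)$ such that $P$ is a λ-shift of $Q$ and $p_i\le Bq_i$ for all $i$. Write $\mathcal L_P(\ell)=\sum_ip_i\langle\rho_i,\ell_i\rangle$ for the target loss of a table.

**Definition 5.** A *certificate* is any function $U(\ell)$ of a table and the two samples. It is *valid* if, on every instance, with probability at least $1-\delta$, $\mathcal L_P(\ell)\le U(\ell)$ for all $\ell$. It has *excess* $\varrho$ if, on every instance and for each fixed $\ell$, $U(\ell)\le R(\ell)+\varrho$ with probability at least $7/8$. Let $\varrho^*$ be the infimum of the excesses of valid certificates.

A certificate need not be built from $\hat R$. The benchmark $R(\ell)$ is the best bound available to someone who knows $Q$ and the target masses exactly.

Call $\mathcal A$ *regular* if its diameter is $M$ and no profile is strictly larger than another in every coordinate. For example, the profiles of any loss $l:Y\times Y\to[0,M]$ on a finite set, with $l(y,y)=0$ and maximum $M$, form a regular set.

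**Theorem 2.** Let $\mathcal A$ be regular, $\lambda<1$, $K_x\ge3$ and $\delta\le1/16$. Suppose that $N=\min\{n,m/B\}\ge\max\{K_x,\ln(1/\delta)\}$. There are absolute constants $c,C>0$ such that
$$c\,\bar\lambda^3\Big[\gamma\Big(\frac{K_x}N\Big)+M\sqrt{\frac{\ln(1/\delta)}N}\Big]\le\varrho^*\le C\Big[\gamma\Big(\frac{K_x}n+\frac{dK_xB}m\Big)+M\sqrt{\frac{\ln(1/\delta)}N}\Big].$$
The upper bound is attained by the certificate of Theorem 1, which does not use $B$.

Since $\gamma(xu)\le x\gamma(u)$ for $x\ge1$, the two brackets differ by a factor of at most $d+1$. If $m\ge dBn$, the factor is at most 2.

*Proof. Upper bound.* We use $\mathbb E[1/(m_i+1)]\le1/(mq_i)$, the inequality $1/m_i\le2/(m_i+1)$ on $I$, and $\mathbb ET_i^2\le p_i^2+p_i/n$. They give
$$\mathbb E\sum_{i\notin I}T_i\le\frac{K_xB}m,\qquad \mathbb E\sum_{i\in J}\frac{T_i}{m_i}\le\frac{2K_xB}m,\qquad \mathbb EV\le\frac3N.\tag{7}$$
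For a fixed table, put $e_i=E_{\lambda,\sigma_i}(\ell_i)$. Then
$$\hat R(\ell)-R(\ell)=\sum_i(T_i-p_i)e_i+\bar\lambda\sum_{i\in J}T_i\langle\hat\sigma_i-\sigma_i,\ell_i\rangle+\sum_{i\notin I}T_i(M-e_i).\tag{8}$$
The first two sums are centered, with variances at most $M^2/n$ and $M^2\mathbb EV$. The third is nonnegative and has mean at most $MK_xB/m$. This is at most $\gamma(K_xB/m)$, because a pair at distance $M$ shows that $\gamma(u)\ge Mu$ for $u\le1$. By concavity and (7),
$$\mathbb E\,\mathcal E_S\le\Gamma(2dK_xB/m)+M\sqrt{3L/(2N)}.$$
Take $U=\hat R+\mathcal E_T'+\mathcal E_S$. Markov's inequality for $(U(\ell)-R(\ell))_+$ and Lemma 1(d) give the upper bound.

*A family of instances.* Fix a valid certificate with excess $\varrho$, and two distinct profiles $a,b$. Put
$$u=K_x/N,\qquad \beta=\lambda\operatorname{sep}(a,b),\qquad \Omega=\operatorname{osc}(a-b).$$
Regularity gives $\Omega\ge\|a-b\|$. Let the labels $v_+$ and $v_-$ maximize and minimize $a-b$, respectively. Let $G=\lfloor(K_x-1)/2\rfloor\ge K_x/4$. The parameters $w,t\in(0,1]$ and two labels $r_+,r_-$ will be chosen below. Let $\sigma^\pm$ give probability $(1\pm t)/2$ to $v_+$ and the rest to $v_-$.

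For $\theta\in\{\pm1\}^G$ we build an instance with $G$ groups, each of target mass $w/G$.

- If $N=m/B$, group $g$ is one region, with source mass $w/(BG)$ and source label distribution $\sigma^{\theta_g}$.
- Otherwise $N=n$, and group $g$ consists of two regions. Their source labels are always $v_+$ and always $v_-$, respectively. Each has source mass $w/(2G)$, and their target masses are $(1\pm t\theta_g)w/(2G)$.

In group $g$, let $\nu_i$ be the point mass at $r_{\theta_g}$. One spare region takes all remaining mass, and in both domains its label is a fixed worst label of $a$. All conditions on an instance hold, since $B\ge2$.

In both constructions the likelihood factorizes over the signs $\theta_g$. The data about $\theta_g$ are $N_g$ tosses of a coin with bias $(1+t\theta_g)/2$. The law of $N_g$ does not depend on $\theta$, and its mean is $x=Nw/G$.

*A coupling.* Give $\theta$ the uniform prior. Its posterior is a product, with marginals $\pi_g=\Pr(\theta_g=1\mid S,T)$. Given the data, draw independent uniform variables $\xi_g\in[0,1]$. Set $\theta_g=1$ if and only if $\xi_g\le\pi_g$, and $\theta_g'=1$ if and only if $1-\xi_g\le\pi_g$. Both $(\theta,S,T)$ and $(\theta',S,T)$ have the original joint law, and $\Pr(\theta_g=\theta_g')=\mathbb E|2\pi_g-1|$.

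Given $N_g$, this expectation is the total variation distance between the two laws of the tosses. Their Hellinger affinity is $(1-t^2)^{N_g/2}$, so the distance is at most $\sqrt{1-(1-t^2)^{N_g}}\le t\sqrt{N_g}$. Let $f$ be the fraction of groups with $\theta_g=\theta'_g$. By Markov's inequality, with probability at least $1/2$,
$$f\le2t\min\{\sqrt x,x\}.\tag{9}$$

Let the table $\ell^\theta$ use $b$ in the groups with $\theta_g=1$, and $a$ everywhere else. Apply validity under $\theta$ and under $\theta'$. Apply the excess bound to $\ell^\theta$ under $\theta$ and to $\ell^{\theta'}$ under $\theta'$. The four failure probabilities sum to at most $3/8$. Hence there is an outcome on which all four statements and (9) hold. On that outcome,
$$2\varrho\ge\mathcal L_{\theta'}(\ell^\theta)-R_\theta(\ell^\theta)+\mathcal L_\theta(\ell^{\theta'})-R_{\theta'}(\ell^{\theta'}),\tag{10}$$
where subscripts name the instance.

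Write $s^\pm(e)=\lambda(\max e-e^{r_\pm})$ for a profile $e$. In units of $w/G$, a group with $\theta_g\ne\theta_g'$ contributes
$$\bar\lambda t\Omega-s^+(a)-s^-(b)$$
to the right side of (10). A group with $\theta_g=\theta_g'$ contributes $-2s^+(b)$ or $-2s^-(a)$. The spare region contributes zero.

*Case 1: $8\beta\le\bar\lambda\Omega$.* Let $r_+=r_-$ maximize $a+b$. The first kind of group then contributes $\bar\lambda t\Omega-\beta$, and the second at least $-2\beta$. Choose
$$t=\max\Big\{\sqrt u,\frac{8\beta}{\bar\lambda\Omega}\Big\}\le1,\qquad w=\frac G{16Nt^2}\le1 .$$
Then $x=1/(16t^2)$, and $f\le1/2$ by (9). Therefore
$$2\varrho\ge w\Big(\frac{\bar\lambda t\Omega}2-2\beta\Big)\ge\frac{w\bar\lambda t\Omega}4\ge\frac{u\bar\lambda\Omega}{256\,t}=\frac1{256}\min\Big\{\bar\lambda\Omega\sqrt u,\ \frac{\bar\lambda^2\Omega^2u}{8\beta}\Big\}.$$

*Case 2: $8\beta>\bar\lambda\Omega$.* Let $r_+$ be a worst label of $a$, and $r_-$ a worst label of $b$. Then $s^+(a)=s^-(b)=0$ and $s^+(b)+s^-(a)\le\lambda\Omega$. Choose $t=1$ and $w=\bar\lambda G/(16N)$. Then $x=\bar\lambda/16$, and $f\le\bar\lambda/8$ by (9). Therefore
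$$2\varrho\ge w\Big(\frac78\bar\lambda\Omega-\frac14\bar\lambda\Omega\Big)\ge\frac{\bar\lambda^2\Omega u}{128}\ge\frac{\bar\lambda^3\Omega^2u}{1024\,\beta}.$$

Taking the supremum over $a\ne b$, the two cases give $\varrho\ge2^{-12}\bar\lambda^3\gamma(u)$.

*The confidence term.* A pair at distance $M$ has $\operatorname{osc}(a-b)\ge M$, so some profile $e$ has $\operatorname{osc}(e)\ge M/2$. Use the same construction with $G=w=1$. Let $v_\pm$ maximize and minimize $e$, put $r_\pm=v_+$, and take $t=\frac13\sqrt{\ln(1/\delta)/N}\le\frac13$. For the table that uses $e$ everywhere, $\mathcal L_\pm=R_\pm$ and $R_+-R_-\ge\bar\lambda tM/2$.

Suppose that $\varrho<R_+-R_-$. The event $\{U<R_+\}$ then has probability at least $7/8$ under $\theta=-1$ and at most $\delta$ under $\theta=1$. By data processing, the Kullback–Leibler divergence of the first law of the data from the second is at least $\frac78\ln(1/\delta)-\ln2\ge\frac58\ln(1/\delta)$. But this divergence equals
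$$Nt\ln\frac{1+t}{1-t}\le3Nt^2=\frac13\ln\frac1\delta ,$$
a contradiction. Hence $\varrho\ge\bar\lambda tM/2$. Averaging the two lower bounds completes the proof. □

Theorem 2 divides regular losses into two classes. If two distinct profiles share a worst label, then $\gamma(u)$ has order $\sqrt u$ for every λ. Otherwise each label is worst for at most one profile. In that case $\mathcal A$ is finite, and $\gamma(u)$ has order $\min\{\sqrt u,u/\lambda\}$. The constants in these two statements depend only on $\mathcal A$.

We also obtain the optimal remainder when nothing is known about the loss except that it is bounded, which is the generality of (1).

**Corollary 1.** Let $\mathcal A=[0,M]^{K_y}$, $\lambda\le1/2$ and $m\ge BK$, with $K_x,\delta,N$ as in Theorem 2. Up to absolute constants, $\varrho^*$ equals
$$M\Big(\sqrt{K_x/n}+\sqrt{KB/m}+\sqrt{\ln(1/\delta)/N}\Big).$$

*Proof.* Of the two regularity conditions, the upper bound in Theorem 2 used only the diameter. It therefore applies with $d=K_y-1$.

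For the lower bound, restrict the certificate to the regular set $\{(y,M-y,0,\dots,0):0\le y\le M\}$. The profiles with $y=M$ and $y=M/2$ share a worst label, so Theorem 2 gives the first and third terms. It also gives the second term when $K_y=2$.

For $K_y\ge3$, use the first construction with $m/B$ in place of $N$, but let each group be a pair of labels within a region. Reserve one label for the shift, and give it loss $M$ in every table. This leaves room for $G=(K_x-1)\lfloor(K_y-1)/2\rfloor\ge K/6$ disjoint groups. On each pair, let $(M,0)$ and $(0,M)$ play the roles of $a$ and $b$. The calculation of Case 1 applies with $\beta=0$, $\Omega=2M$, $t=\sqrt{KB/m}$ and $w=G/(16K)\ge1/96$. □

## Robust Domain Adaptation for Classification

### Binary Labels, Multiple Labels and Rankings

Let $Y\subseteq\{\pm1\}^k$ satisfy $Y=-Y$, and let each element of $Y$ be its own label class. Let the loss be the fraction of coordinates on which the prediction and the label differ, with one profile for each prediction in $Y$. The case $k=1$ is binary classification, and $Y=\{\pm1\}^k$ is multi-label classification. Encoding permutations by their pairwise comparisons gives ranking under Kendall's distance.

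A classifier that is constant on each region is 0-covered. For $k=1$, so is the output of every $(K,\epsilon)$-robust algorithm with $\epsilon<1$. Indeed, if $X_i$ contains a training point $(x,y)$, robustness on $X_i\times\{y\}$ forces $h$ to be constant on $X_i$. The resulting table is no larger on $I$ than the one used in (1).

**Theorem 3.** For these losses and $\lambda>0$, we have $\Gamma(u)\le\gamma(u)=\min\{\sqrt u,u/\lambda\}$, and Theorems 1 and 2 hold with 1 in place of $d$. In particular, (2) holds with $\mathcal E_T+\mathcal E_S$ replaced by
$$\frac1\lambda\Big(\frac{|J|}n+\sum_{i\in J}\frac{T_i}{m_i}\Big)+\sqrt{\frac{2L}n}+\sqrt{\frac{VL}2}.\tag{11}$$
It also holds with $\mathcal E_T+\mathcal E_S$ replaced by
$$\sum_{i\in J}T_i\big(\psi(n_i)+\psi(m_i)\big)+\sqrt{\frac{8L}n}+\sqrt{\frac{VL}2},\qquad\text{where }\ \psi(j)=\sqrt{\frac{2\pi}j}\,e^{-\lambda^2j/32}.\tag{12}$$

*Proof.* Let $a,b$ be the profiles of predictions $\hat y,\hat y'$. Suppose they differ on the set of coordinates $D$, and put $\Delta=|D|/k$. Then $\max a=\max b=1$ and $\|a-b\|=\Delta$. Also $\max(a+b)=2-\Delta$, attained at the label $-\hat y$. Thus $\operatorname{sep}(a,b)=\Delta$. This gives the formula for $\gamma$ and shows that $\omega(t)=(t-\lambda/4)_+$. The bound on $\Gamma$ follows from Lemma 1(a) and (c).

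In (6), let $Z_r=\frac12\sum_{y\in Y}\zeta^yy_r$. This is the average of $m_i$ independent centered variables in $[-1,1]$. Since $(a-b)^y=\frac1k\sum_{r\in D}\hat y_r'y_r$, the supremum in (6) is at most
$$\frac1k\sum_{r=1}^k\big(\bar\lambda|Z_r|-\lambda/4\big)_+=\frac1k\sum_{r=1}^k\omega(\bar\lambda|Z_r|).$$
Its mean is at most $\Gamma(\bar\lambda^2/m_i)$. This was the only step that used Definition 4, so $d$ may be replaced by 1, and (11) follows.

For (12), let $Z$ be any average of $j$ independent centered variables in $[-1,1]$. Hoeffding's inequality gives
$$\mathbb E\,\omega(|Z|)\le\int_{\lambda/4}^\infty2e^{-jt^2/2}\,dt\le\psi(j).$$
Apply this to $W_i$ in (5) and to each $Z_r$. In the target concentration step, use $\phi(j)=j\psi(j)$ and $\phi(0)=0$. The increments of $\phi$ are at most $\sqrt{2\pi}$. With $c=\lambda^2/32$, they are at least $-c\sup_j\phi(j)\ge-\sqrt{\pi c/e}>-0.2$. The differences of $\Phi-\frac1n\sum_{i\in I}\phi(n_i)$ are therefore at most $4/n$, which gives the term $\sqrt{8L/n}$. The rest of the proof of Theorem 1 is unchanged. □

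Together, Theorems 2 and 3 give the optimal rate stated in the introduction. By (12), well-populated regions cost almost nothing. If every region in $J$ contains at least $16\lambda^{-2}\ln n$ points of each sample, the sum in (12) is $O(n^{-1/2})$, whatever the number of regions.

There is also a consequence for learning. Let $\hat h$ minimize $\hat R$ over a fixed set $H$ of classifiers that are constant on regions, identified with their tables, and suppose $p_i\le Bq_i$ for all $i$. Take expectations in (4), use (5) and (7) together with the source estimate of Theorem 3, and apply (8) to the minimizer of $R$. This gives
$$\mathbb E\,\mathcal L_P(\hat h)\le\min_{h\in H}R(h)+\frac{K_x}{\lambda n}+\frac{2K_xB}{\lambda m}+\frac{K_xB}m\le\min_{h\in H}R(h)+\frac{4K_x}{\lambda N}.$$

### Margin Classifiers

For a real-valued classifier such as an SVM, consider the ramp loss $\min\{1,(1-yh(x))_+/2\}$. Its profiles are $(t,1-t)$ with $t\in[0,1]$. If $h$ varies by at most $2\epsilon$ on each region, its values at one point per region give a table that $\epsilon$-covers it. Distinct profiles can now share a worst label, so the worst-case rate is slow. However, only regions inside the margin pay for this. Put
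$$\tau=\frac{|J|}n+\sum_{i\in J}\frac{T_i}{m_i},\qquad D(\ell)=\sum_{i\in J}T_i\min\ell_i .$$
A region whose chosen point has $|h(x)|\ge1$ contributes nothing to $D(\ell)$.

**Corollary 2.** For the ramp loss and $\lambda>0$, let $L'=\ln\big(2(2+\log_2n)/\delta\big)$. Then (2) holds with $\mathcal E_T+\mathcal E_S$ replaced by
$$3\sqrt{\tau D(\ell)}+\frac\tau\lambda+\sqrt{\frac{2L'}n}+\sqrt{\frac{VL'}2}.$$

*Proof.* Fix $\eta\in(0,1]$. In $E_{\lambda,\sigma}$, replace $\max a$ by $\mu(a)=(1-\eta)\max a+\eta$. This increases $\hat R(\ell)$ by $\lambda\eta D(\ell)$. Replace the separation by
$$\mu(a)+\mu(b)-\max(a+b)=(1-\eta)\operatorname{sep}(a,b)+\eta\big(2-\max(a+b)\big)\ge\eta\|a-b\| .$$
The function $\mu$ is 1-Lipschitz and satisfies $\max a\le\mu(a)\le1$. The new separation vanishes at $a=b=(1,0)$. These are the only properties used in Lemma 1(a)–(c) and Theorem 1, so both apply, with $d=1$ and $\Gamma(u)\le u/(\lambda\eta)$. Apart from the confidence terms, the remainder is then $\lambda\eta D+\tau/(\lambda\eta)$.

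Take a union bound over $\eta=2^{-j}$ for $0\le j\le\lceil\log_2n\rceil$. If $\lambda^2D\le\tau$, use $\eta=1$. Otherwise $J$ is nonempty, so $\tau\ge1/n$ and $\eta^*=\sqrt{\tau/D}/\lambda$ lies in $[n^{-1/2},1)$. Use the grid point in $(\eta^*/2,\eta^*]$. □

### Three or More Classes

Under the zero-one loss with $K_y\ge3$, any two predictions are both wrong on some third label. Hence $\gamma(u)=\sqrt u$ for every λ. Here $\|\xi\|_*=\operatorname{osc}(\xi)\le\sqrt2\|\xi\|_2$, so $d=2$ is a label dimension. By Theorem 2, for λ bounded away from 1, the optimal excess has order $\sqrt{(K_x+\ln(1/\delta))/N}$. It does not depend on the number of classes.

## Robust Domain Adaptation for Regression

Let $Y=[0,1]$ with the squared loss. Divide $Y$ into intervals of length at most $\epsilon_y$, with representatives $0=y_1<\dots<y_{K_y}=1$. Let
$$\mathcal A=\big\{\big((\hat y-y_v)^2\big)_v:\hat y\in[0,1]\big\},$$
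which is regular with $M=1$. A hypothesis $h:X\to[0,1]$ that varies by at most $\epsilon_x$ on each region is $2(\epsilon_x+\epsilon_y)$-covered by the table of its values at one point per region.

The difference of two profiles is an affine function of $y_v$, so Lemma 2 gives $d=1$. By Theorem 1, with probability at least $1-\delta$, all such hypotheses satisfy
$$\mathcal L_P(h)\le2(\epsilon_x+\epsilon_y)+\hat R(\ell)+\sum_{i\in J}T_i\Big(\frac1{\sqrt{n_i}}+\frac{\bar\lambda}{\sqrt{m_i}}\Big)+\sqrt{\frac{2L}n}+\bar\lambda\sqrt{\frac{VL}2}.$$
The remainder in (1) grows like $\sqrt{K_y}$ as the label partition is refined, whereas this remainder does not depend on $K_y$.

The predictions $0$ and $1/2$ share the worst label $1$, and their profiles are at distance at least $3/4$. Thus $\gamma(u)\ge\frac34\sqrt u$. By Theorem 2, the square-root rate is optimal for regression whenever λ is bounded away from 1.
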